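\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\usepackage[algoruled,boxed,lined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\SetKwInOut{Parameters}{Parameters}

\begin{document}

\begin{frontmatter}

\title{Compressibility of Advice and the Price of Delay in Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study online weight allocation under delayed feedback when the algorithm competes with $M$ sequences of experts. For delay $D$ the known regret bounds have order $\sqrt{TD\ln M}$, and this product of delay and complexity is optimal in the worst case. We show that, for a pool of fixed size, the product is paid only for the part of the advice that can be compressed. We construct a non-replicated algorithm whose regret on \emph{every} sequence of losses is $O(\sqrt{T(D+\ln M)})$ plus a term bounded by the randomness deficiency of the advice. When $D$ and $\ln M$ are sublinear powers of $T$, we obtain the exact rate: the largest minimax regret that a set of $M$ sequences can have for a fraction $T^{-m}$ of the orders of the time steps is $\Theta(\sqrt{T(D+\ln M)}+\min\{m,\sqrt{mD\ln M}\})$. Replicated algorithms and delayed exponential weights can pay the full product even for typical orders. For very large pools, so can every algorithm.
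\end{abstract}

\end{frontmatter}

\section{Introduction}

In \textbf{decision-theoretic online learning} \cite{FS97,CBL06} an algorithm distributes unit weight over a pool of $N$ experts at each of $T$ steps and suffers their weighted loss. Its \textbf{regret} is the excess of its total loss over that of a comparator. The comparator is often a \textbf{sequence of experts}, such as a sequence with few switches \cite{HW98} or the sequence of actions of a decision rule. It is convenient to write $M$ such comparators as the rows of a table. The $t$-th column of the table is the \textbf{advice} for step $t$.

Under \textbf{delayed feedback} the losses of step $t$ become known $D_t$ steps later. For a constant delay $D$, Weinberger and Ordentlich \cite{WO02} run $D+1$ separate copies of a non-delayed algorithm. Joulani et al.\ \cite{JGS13} extended this \textbf{replicated} scheme to variable delays. \textbf{Non-replicated} methods are analyzed in \cite{QK15,JGS16,RAR26}, and \cite{GS24} determines how the regret depends on a known pattern of delays.

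Korotin, V'yugin and Burnaev \cite{KVB} gave a non-replicated General Hedging algorithm $\mathcal{G}$ for an arbitrary prior on sequences of experts. For a table with $M$ rows and delay $D\ge1$, its regret is
\begin{equation}
O\big(\sqrt{T\cdot D\cdot \ln M}\big).
\label{product}
\end{equation}
Replication gives the same order. They observed that non-replicated algorithms do better on random data, and asked for a condition on adversarial data under which such algorithms have an advantage.

The product in \eqref{product} cannot be improved for all tables. Levy et al.\ \cite{LECM25} prove matching bounds with this product for policy classes, and Section \ref{sec-rate} contains a simple example with two experts. The product is costly: \eqref{product} is already trivial for $D=\ln M=\sqrt T$. Better dependence on the delay is known when the losses are stochastic \cite{DHK11,JGS13}, or when the algorithm may shuffle them \cite{SS17}. To our knowledge, \eqref{product} has not been improved for general tables and arbitrary losses.

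\textbf{In this work} the losses stay arbitrary. They may be chosen with full knowledge of the table, including its future columns. We show that the price of delay is governed by a property of the table alone, namely by how much the \textbf{order of its columns} can be compressed.

\vspace{1mm}
\noindent\textbf{Our contributions are the following.}
\begin{enumerate}
\item We construct the Cascade Hedging algorithm $\mathcal{C}$. For every individual sequence of advice, losses and delays, its regret is
$$O\big(\sqrt{NT\ln M}+\sqrt{DT\ln N}\big)$$
plus a term bounded by the randomness deficiency of the order of the columns. Here $D$ bounds the root mean square delay (Theorem \ref{thm-main}, Corollary \ref{cor-orders}).
\item For fixed $N$ we find, up to a constant factor, the regret that can occur for any given fraction of the orders, when $D$ and $\ln M$ are sublinear powers of $T$ (Theorem \ref{thm-rate}). The rate \eqref{product} is an endpoint of this scale and is confined to a fraction $T^{-\Omega(T)}$ of the orders.
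\item We give a table on which, for most orders, $\mathcal{G}$ and all replicated algorithms have linear regret, whereas $\mathcal{C}$ has regret $O(T^{3/4})$ (Theorem \ref{thm-old}). This answers the question of \cite{KVB} at the level of worst-case guarantees, with a new non-replicated algorithm.
\item We show that some dependence on $N$ in the first term is necessary. The bound $O(\sqrt{T\ln M}+\sqrt{DT\ln N})$ can fail for almost every order (Theorem \ref{thm-large}).
\end{enumerate}

Several ingredients have known origins. Random side information with adversarial outcomes was studied without delays in \cite{LM12}, and outcomes that depend on all the side information in \cite{WHGS23}. Treating each context as a separate experts problem is familiar from \cite{NO20}. Correcting a loss by the subgradient of a distance is a device of \cite{CO18}. We subsample losses as in label efficient prediction \cite{CBLS05}, and we control adaptivity by description length as in \cite{DFH15}. These tools alone leave a constant fraction of the steps uncontrolled. The main new step is Lemma \ref{lem-layer}, which hands these steps to another algorithm in a way that can be iterated.

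\vspace{1mm}
\noindent\textbf{Plan of the article.}

Section \ref{sec-prelim} fixes the notation and the protocol.

Section \ref{sec-algorithm} presents algorithm $\mathcal{C}$ and the main theorem. Section \ref{sec-examples} gives applications, and Section \ref{sec-proofs} contains the proofs.

Section \ref{sec-comparison} compares $\mathcal{C}$ with earlier algorithms and treats large pools. Standard inequalities are collected in \ref{sec-tools}.

\section{Preliminaries}
\label{sec-prelim}

Let $\cN=\{1,\dots,N\}$, $N\ge2$, be the pool of experts. Vectors indexed by $\cN$ are set in bold, and their coordinates carry superscripts. We write $\Delta(\cN)$ for the probability simplex, $\bm e(n)$ for its vertices, and $\I[\bm a>\bm b]$ for the coordinatewise indicator. For $\bm a,\bm b\in\Delta(\cN)$ let $\|\bm a-\bm b\|=\frac12\sum_n|a^n-b^n|$. Then
\begin{equation}
\langle \bm a-\bm b,\bm l\rangle\le\|\bm a-\bm b\|\quad\text{for }\bm l\in[0,1]^N,\quad\text{with equality for }\bm l=\I[\bm a>\bm b].
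\label{tv}
\end{equation}
The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $a_+=\max\{a,0\}$.

Let $\cX$ be a finite set of \textbf{columns} and $\cS$ a set of $M$ \textbf{rows}. A row is a map $s:\cX\to\cN$, and $p$ is a positive prior on $\cS$. The \textbf{advice} is a sequence $x=(x_1,\dots,x_T)$ of columns. At step $t$ row $s$ recommends the expert $s(x_t)$. Any set $\cS\subset\cN^T$ of sequences of experts has this form with $\cX=\{1,\dots,T\}$ and $x_t=t$. The game follows Protocol \ref{protocol}.

\begin{algorithm}[htb]
\SetAlgorithmName{Protocol}{protocol}{List of Protocols}
\For{$t=1,\dots,T$}{
The column $x_t$ is announced\;
The algorithm chooses $\bm w_t\in\Delta(\cN)$\;
The pairs $(\tau,\bm l_\tau)$ with $\tau+D_\tau=t$ are revealed, where $\bm l_\tau\in[0,1]^N$\;
}
\caption{Hedging with advice under delayed feedback}
\label{protocol}
\end{algorithm}

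The regret with respect to a row $s$ is
$$R_T(s)=\sum_{t=1}^T\langle \bm w_t-\bm e(s(x_t)),\bm l_t\rangle .$$
The advice, the losses and the integer delays $D_t\ge0$ are arbitrary. About the delays the algorithm knows only a number $D\ge1$ such that
\begin{equation}
\frac1T\sum_{t=1}^TD_t^2\le D^2.
\label{delays}
\end{equation}

Our algorithm tosses coins, and $\E R_T(s)$ denotes the expectation over these coins only. The regret is linear in the weights. Hence playing $\E\bm w_t$ gives a deterministic algorithm with the same bounds, although a less efficient one.

\section{Cascade Hedging Algorithm}
\label{sec-algorithm}

\subsection{Model of the Advice}
\label{sec-model}

To measure compression we need a reference code. A \textbf{model} $P$ specifies, for every $t$ and every $x_1,\dots,x_{t-1}$, a distribution $\mu_t=P(\cdot\,|x_1,\dots,x_{t-1})$ on $\cX$. We fix a positive function $\bar\mu$ such that $\mu_t(y)\le\bar\mu(y)$ for all steps, histories and $y\in\cX$, and set
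$$\Lambda=\sum_{y\in\cX}\bar\mu(y).$$
An i.i.d.\ model has $\Lambda=1$. For an arbitrary table we shall use sampling without replacement, with $\Lambda=2$. The model is a parameter of the algorithm. We do not assume that it generates the advice.

A function $\Gamma:\cX^T\to\mathbb{R}$ is a \textbf{test} for $P$ if
\begin{equation}
\sum_{x\in\cX^T}P(x)e^{\Gamma(x)}\le1.
\label{test}
\end{equation}
By Markov's inequality, $P(\Gamma\ge\lambda)\le e^{-\lambda}$. By Kraft's inequality, some prefix code describes every $x$ of positive probability in $-\ln P(x)-\Gamma(x)+O(1)$ nats. Thus $\Gamma(x)$ is large only if $x$ can be compressed below its length under the model. In particular, a computable test exceeds the \textbf{randomness deficiency} of $x$ by at most a constant, where Kolmogorov complexity is taken conditionally on the parameters of the test \cite{LV}.

\subsection{Layers and the Cascade}

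The algorithm consists of \textbf{layers}. A layer wraps an \textbf{inner algorithm} $\mathcal{U}$, which also plays Protocol \ref{protocol}, and keeps two kinds of weights.

The \textbf{row weights} learn from the losses as if there were no delay. They are therefore ready too late to be played. The \textbf{column weights} are ready on time and imitate the row weights, separately for each column. Imitation is a problem with only $N$ experts, so here the delay is multiplied by $\ln N$ and not by $\ln M$.

The two kinds of weights will disagree only on a set of columns of small model probability. The difficulty is that the losses can steer this set onto the columns that are about to appear. To limit this, the layer learns only from a short random sketch of the losses. It passes the steps on which the disagreement still occurs to $\mathcal{U}$. Since $\mathcal{U}$ is then needed less often, it can afford a larger regret per step.

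\vspace{1mm}
A layer has three parameters: a price $\kappa>0$, a number $Q\ge e$ and an integer waiting time $W\ge1$. Set
$$\theta=\frac1{80N},\qquad \eta=\frac{\kappa}{512NQ},\qquad \gamma=\frac{\kappa}{8W}.$$
The row weights $q_t$, their recommendations $\bm g_t(y)$ and the column weights $\bm b_t(y)\in\Delta(\cN)$ are
\begin{gather}
q_t(s)\propto p(s)\exp\Big(-\eta\sum_{\tau<t}f_\tau(s)\Big),\qquad
\bm g_t(y)=\sum_{s\in\cS}q_t(s)\,\bm e(s(y)),
\label{rows}\\
b_t^n(y)\propto\exp\Big(-\gamma\sum_{\tau\le t-W}\frac{\mu_\tau(y)}{\bar\mu(y)}\,v_\tau^n(y)\Big).
\label{columns}
\end{gather}
The \textbf{disagreement set} $\cE_t$ and the auxiliary losses $\bm v_t$, $f_t$ are
\begin{gather}
\cE_t=\Big\{y:\|\bm b_t(y)-\bm g_t(y)\|>\frac\kappa8\Big\},\quad
\bm v_t(y)=\I[y\in\cE_t]\,\I[\bm b_t(y)>\bm g_t(y)],
\label{disagree}\\
f_t(s)=\frac1\theta\,\xi_t^{s(x_t)}-32Q\sum_{y\in\cX}\mu_t(y)\,v_t^{s(y)}(y),
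\label{rowloss}
\end{gather}
where $\bm\xi_t$ is the sketch defined below.

At step $t$ the layer obtains the weights $\bm u_t$ of $\mathcal{U}$ and moves them towards $\bm b_t(x_t)$ by a distance of at most $\kappa$:
\begin{equation}
\delta_t=\|\bm b_t(x_t)-\bm u_t\|,\qquad
\bm w_t=\bm u_t+\frac{\kappa}{\max\{\kappa,\delta_t\}}\,\big(\bm b_t(x_t)-\bm u_t\big).
\label{play}
\end{equation}

Step $t$ is processed at the end of step $t+W-1$. It is \textbf{late} if $\bm l_t$ has not arrived by then. It is \textbf{passed} if it is late or $x_t\in\cE_t$. The loss is split as $\bm l_t=\bm l'_t+\bm z_t$, where
\begin{equation}
\bm l'_t=\begin{cases}
\bm l_t&\text{if $t$ is passed},\\
\I[\bm u_t>\bm b_t(x_t)]&\text{if $t$ is not passed, $\bm l_t\ne\bm0$ and $\delta_t>\kappa$},\\
\bm0&\text{otherwise}.
\end{cases}
\label{split}
\end{equation}
The part $\bm l'_t\in[0,1]^N$ goes to $\mathcal{U}$, and the part $\bm z_t\in[-1,1]^N$ stays in the layer. For a passed step $\bm z_t=\bm0$, so $\bm z_t$ is always known at the time of processing.

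If $\bm z_t=\bm0$, the \textbf{sketch} $\bm\xi_t$ is $\bm0$. Otherwise we toss fresh coins: with probability $1-\theta$ the sketch is $\bm0$, and with probability $\theta$ it is a random vector of $\{-1,1\}^N$ with mean $\bm z_t$. Algorithm \ref{alg-layer} summarizes the layer.

\begin{algorithm}[htb]
\Parameters{Prior $p$; model $P$; numbers $\kappa,Q,W$;\\ inner algorithm $\mathcal{U}$.}
\For{$t=1,\dots,T$}{
Show $x_t$ to $\mathcal{U}$, obtain $\bm u_t$ and output $\bm w_t$ given by \eqref{play}\;
Receive losses and forward those of late steps to $\mathcal{U}$\;
$\tau\leftarrow t-W+1$\;
\If{$\tau\ge1$}{
Compute $\cE_\tau$ and $\bm v_\tau$ by \eqref{disagree}\;
If $\tau$ is not late, send $\bm l'_\tau$ given by \eqref{split} to $\mathcal{U}$\;
Draw $\bm\xi_\tau$ and update the weights \eqref{rows}, \eqref{columns}\;
}}
\caption{One layer of Cascade Hedging}
\label{alg-layer}
\end{algorithm}

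Algorithm $\mathcal{C}$ has a parameter $\rho=2^{-J}$, where $J\ge1$ is an integer. It consists of $J$ nested layers with
\begin{equation}
\kappa_j=2^j\rho,\qquad Q_j=e\cdot2^{j/6},\qquad W_j=\lceil 2^{2j/3}D\rceil,\qquad j=1,\dots,J.
\label{tuning}
\end{equation}
Layer $1$ plays the actual game, and layer $j+1$ is the inner algorithm of layer $j$. The inner algorithm of layer $J$, called the \textbf{core}, always outputs uniform weights. At the end of a step, outer layers act before inner ones.

The \textbf{time complexity} is $O(J|\cX|(M+N))$ per step, plus one evaluation of the model.

\subsection{Guarantees of Performance}

\begin{theorem}[Individual sequence regret bound for algorithm $\mathcal{C}$]
\label{thm-main}
For any parameters $T,\cS,p,P,\bar\mu,D,\rho$ there is a test $\Gamma$ for $P$ with the following property. For all advice $x$, all losses, all delays satisfying \eqref{delays} and all rows $s$,
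\begin{equation}
\E R_T(s)\le C\bigg[\frac{N\ln\frac1{p(s)}+\Lambda D\ln N}{\rho}+\rho T+\frac{\Gamma(x)_+}{\ln(1/\rho)}\bigg].
\label{main}
\end{equation}
\end{theorem}

The complexity $\ln\frac1{p(s)}$ of the comparator is not multiplied by the delay. The test is given explicitly in Section \ref{sec-proofs} and depends on neither the losses nor the actual delays. The algorithm does not need its value.

For the uniform prior, take for $\rho$ the least power of two not smaller than $\sqrt{(N\ln M+\Lambda D\ln N)/T}$. Then
\begin{equation}
\max_{s}\E R_T(s)\le C\Big[\sqrt{NT\ln M}+\sqrt{\Lambda DT\ln N}+\Gamma(x)_+\Big].
\label{tuned}
\end{equation}
If this $\rho$ exceeds $1/2$, then \eqref{tuned} holds for any algorithm, because $R_T(s)\le T$.

\section{Examples}
\label{sec-examples}

\subsection{Markov Advice}

Suppose that the advice is drawn from a known Markov chain whose initial and transition distributions are at most $\Lambda\mu$ for some distribution $\mu$. We use this chain as the model. The mean of $\Gamma_+$ under $P$ is at most $1$, so \eqref{tuned} gives
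$$\sum_xP(x)\sup_{\text{losses, delays}}\max_s\E R_T(s)\le C\Big[\sqrt{NT\ln M}+\sqrt{\Lambda DT\ln N}\Big],$$
where the delays are subject to \eqref{delays}. The supremum is taken after the whole advice has been drawn, as in the expected worst case regret of \cite{WHGS23}.

\subsection{Switching Rows (Fixed Share)}

Let the comparator recommend $s_t(x_t)$, where $s_1,\dots,s_T\in\cS$ has at most $K$ switches. Replace \eqref{rows} and \eqref{columns} by their Fixed Share versions. These are the marginals of exponential weights on $\cS^T$ and $\cN^T$ under the Markov prior with switching probabilities $1/t$. Over a set of size $n$, this prior gives probability at least $(nT)^{-(K+1)}$ to each sequence with at most $K$ switches \cite[Lemma 3]{KVB}.

For each column $y$ the sequence $s_1(y),\dots,s_T(y)$ also has at most $K$ switches. The priors enter our proof only through Lemma \ref{lem-hedge}, which applies to sets of sequences. Hence \eqref{main} holds with $\ln\frac1{p(s)}$ and $\ln N$ replaced by $(K+1)\ln(MT)$ and $(K+1)\ln(NT)$.

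\subsection{Arbitrary Table of Expert Sequences}

Now let $\cS\subset\cN^T$, $T\ge2$, be any table known in advance, as in \cite{KVB}. An \textbf{order} is a permutation $\pi$ of $\cX=\{1,\dots,T\}$. It defines the advice $x_t=\pi(t)$ and the rearranged table $\cS^\pi$.

\begin{corollary}[Regret bound for almost every order]
\label{cor-orders}
For every table $\cS$, every $D\ge1$ and every $\rho=2^{-J}\le1/2$ there is an algorithm with the following property. For each $\lambda\ge0$, all orders except a fraction of at most $2e^{-\lambda}$ satisfy
$$\max_s\E R_T(s)\le C\bigg[\frac{N\ln M+D\ln N}{\rho}+\rho T+\frac{\lambda}{\ln(1/\rho)}\bigg]$$
simultaneously for all losses and all delays subject to \eqref{delays}.
\end{corollary}

\begin{proof}
Run $\mathcal{C}$ with the uniform prior on the first $\lceil T/2\rceil$ steps, and restart it on the remaining ones. On each half \eqref{delays} holds with $2D$ in place of $D$. Let $\mu_t$ be uniform on the columns that have not yet appeared in the current half. There are more than $T/2$ of them, so we may take $\bar\mu\equiv2/T$ and $\Lambda=2$. For a uniformly random order, the advice in each half is distributed according to this model. Thus each of the two tests exceeds $\lambda$ with probability at most $e^{-\lambda}$. It remains to add the two bounds \eqref{main}.
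\end{proof}

We next determine how the regret grows as rarer orders are admitted. Let all delays equal $D$. Let $V(\cS)$ be the \textbf{minimax regret}, that is, the infimum over algorithms that know the table of the supremum of $R_T(s)$ over losses and rows. For integers $d\ge1$ and $1\le m\le T$, let $V^*(m)$ be the largest $v$ such that some table with at most $2^d$ rows has
$$V(\cS^\pi)\ge v\quad\text{for a fraction at least $T^{-m}$ of the orders $\pi$}.$$

\begin{theorem}[Minimax rate for every fraction of the orders]
\label{thm-rate}
Fix $N\ge2$ and $\varepsilon>0$. If $T$ is large enough and $T^\varepsilon\le D,d\le T^{1-\varepsilon}$, then for all $1\le m\le T$
$$V^*(m)=\Theta\Big(\sqrt{T(D+d)}+\min\big\{m,\sqrt{mDd}\big\}\Big),$$
with constants depending only on $N$ and $\varepsilon$.
\end{theorem}

For $m=T$ every single order is admitted, and we recover the classical rate $\min\{T,\sqrt{TDd}\}$. In general the second term is that same rate for a game of length $m$. An adversary who controls $m\ln T$ nats of the order can use them to place $m$ columns by hand. The theorem says that no table allows an essentially better use of them.

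\section{Proof of Performance}
\label{sec-proofs}

We first analyze one layer, then sum over the layers to prove Theorem \ref{thm-main}, and finally prove Theorem \ref{thm-rate}. For the analysis we let the layers finish processing all $T$ steps after the game has ended. This changes none of the weights played.

\subsection{Bound for a Single Layer}

Fix the advice $x$ and a row $s$, and write $\bm e_t=\bm e(s(x_t))$. Consider one layer and denote by $\bm l_t$ the losses it receives. These may depend on the coins tossed before they are received. Set
\begin{align*}
R&=\sum_t\langle\bm w_t-\bm e_t,\bm l_t\rangle,& A&=|\{t:\bm l_t\ne\bm0\}|,\\
R'&=\sum_t\langle\bm u_t-\bm e_t,\bm l'_t\rangle,& A'&=|\{t:\bm l'_t\ne\bm0\}|.
\end{align*}
The next lemma says that if the inner algorithm pays $\kappa$ per nonzero loss vector, then the layer pays $\kappa/2$.

\begin{lemma}[Halving the price]
\label{lem-layer}
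There is a test $\Gamma$, depending only on the parameters of the layer and not on $\mathcal{U}$, such that
\begin{multline*}
\E\Big[R-\frac\kappa2A\Big]\le\E\big[R'-\kappa A'\big]+\frac{512Q}{\kappa}\Big(N\ln\frac1{p(s)}+\Lambda W\ln N\Big)\\
+2\kappa\Big(\frac{\Gamma(x)}{\ln Q}+\frac T{Q^8}+T_{\mathrm{late}}\Big)
\end{multline*}
whenever at most $T_{\mathrm{late}}$ steps are late.
\end{lemma}

\begin{proof}
Denote the actual and the forecast numbers of visits to the disagreement sets by
$$X=\sum_t\I[x_t\in\cE_t],\qquad F=\sum_t\mu_t(\cE_t).$$
Let $|\xi|$ be the number of nonzero sketches. By \eqref{split}, $\bm z_t\ne\bm0$ implies that $\bm l_t\ne\bm0$ and $x_t\notin\cE_t$. In particular,
\begin{equation}
\E|\xi|\le\theta\,\E A.
\label{sketch-size}
\end{equation}

\vspace{1mm}
\noindent\textbf{Step 1. Splitting the regret}
\vspace{1mm}

Write $\bm b=\bm b_t(x_t)$. Since $\bm l_t=\bm l'_t+\bm z_t$, we have
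$$\langle\bm w_t-\bm e_t,\bm l_t\rangle-\langle\bm u_t-\bm e_t,\bm l'_t\rangle-\langle\bm b-\bm e_t,\bm z_t\rangle
=\langle\bm w_t-\bm b,\bm l_t\rangle+\langle\bm b-\bm u_t,\bm l'_t\rangle .$$
We bound the right-hand side in the three cases of \eqref{split}, using \eqref{tv} and \eqref{play}.
\begin{itemize}
\item For a passed step it equals $\langle\bm w_t-\bm u_t,\bm l_t\rangle\le\kappa$.
\item In the second case $\|\bm w_t-\bm b\|=\delta_t-\kappa$ and $\langle\bm b-\bm u_t,\bm l'_t\rangle=-\delta_t$, so it is at most $-\kappa$.
\item In the third case $\bm l'_t=\bm0$, and either $\bm l_t=\bm0$ or $\bm w_t=\bm b$, so it is $0$.
\end{itemize}
In each case it is at most $2\kappa\,\I[t\text{ is passed}]-\kappa\,\I[\bm l'_t\ne\bm0]$. Summing over $t$ gives
\begin{equation}
R\le R'-\kappa A'+\sum_t\langle\bm b_t(x_t)-\bm e_t,\bm z_t\rangle+2\kappa(X+T_{\mathrm{late}}).
\label{step1}
\end{equation}

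\vspace{1mm}
\noindent\textbf{Step 2. The losses that stay in the layer}
\vspace{1mm}

Fix a column $y$. Apply Lemma \ref{lem-hedge} to the weights \eqref{columns} and the expert $s(y)$. The oscillation of the loss at step $t$ is at most $\I[y\in\cE_t]\,\mu_t(y)/\bar\mu(y)$. This number is at most $1$, so it also bounds the squared oscillation. Multiplying by $\bar\mu(y)$ and summing over $y$, we get
$$\sum_{t,y}\mu_t(y)\langle\bm b_t(y)-\bm e(s(y)),\bm v_t(y)\rangle\le\frac{\Lambda\ln N}{\gamma}+\frac{\gamma W}{4}F .$$
By \eqref{tv} and \eqref{disagree}, $\langle\bm b_t(y)-\bm g_t(y),\bm v_t(y)\rangle\ge\frac\kappa8\,\I[y\in\cE_t]$. Therefore
\begin{equation}
G:=\sum_{t,y}\mu_t(y)\langle\bm g_t(y)-\bm e(s(y)),\bm v_t(y)\rangle\le\frac{8\Lambda W\ln N}{\kappa}-\frac{3\kappa}{32}F.
\label{imitation}
\end{equation}

Next apply Lemma \ref{lem-hedge}, with no delay, to the row weights \eqref{rows}. The oscillation $r_t$ of $f_t$ is at most $\frac2\theta\I[\bm\xi_t\ne\bm0]+32Q\mu_t(\cE_t)$, so
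$$\frac{r_t^2}{8}\le\frac{\I[\bm\xi_t\ne\bm0]}{\theta^2}+256Q^2\mu_t(\cE_t).$$
In view of \eqref{rowloss}, the lemma reads
$$\frac1\theta\sum_t\langle\bm g_t(x_t)-\bm e_t,\bm\xi_t\rangle-32QG\le\frac1\eta\ln\frac1{p(s)}+\frac{\eta|\xi|}{\theta^2}+256\eta Q^2F .$$
Both $\bm g_t(x_t)$ and $\bm z_t$ are determined before $\bm\xi_t$ is drawn, and the conditional mean of $\bm\xi_t$ is $\theta\bm z_t$. We take expectations and use \eqref{sketch-size}, \eqref{imitation} and the inequalities $\eta/\theta\le\kappa/8$ and $256\eta Q^2\le\kappa Q$. With
$$B=\frac{512Q}{\kappa}\Big(N\ln\frac1{p(s)}+\Lambda W\ln N\Big),$$
the result is
$$\E\sum_t\langle\bm g_t(x_t)-\bm e_t,\bm z_t\rangle\le B+\frac\kappa8\,\E A-2\kappa Q\,\E F .$$
If $\bm z_t\ne\bm0$, then $x_t\notin\cE_t$, and so $\langle\bm b_t(x_t)-\bm g_t(x_t),\bm z_t\rangle\le2\cdot\kappa/8$. There are at most $A$ such steps. Hence
\begin{equation}
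\E\sum_t\langle\bm b_t(x_t)-\bm e_t,\bm z_t\rangle\le B+\frac{3\kappa}8\,\E A-2\kappa Q\,\E F .
\label{step2}
\end{equation}

\vspace{1mm}
\noindent\textbf{Step 3. Counting the passed steps}
\vspace{1mm}

Equations \eqref{rows}--\eqref{rowloss} involve the losses, the delays and the inner algorithm only through the sketches. Fix any array
$$\xi=(\bm\xi_1,\dots,\bm\xi_T)\in\big(\{-1,1\}^N\cup\{\bm0\}\big)^T.$$
For this array the equations define $\cE_t$ as a function of $x_1,\dots,x_{t-1}$, and thus define numbers $X(x,\xi)$ and $F(x,\xi)$ for every $x$. Since
$$\sum_y\mu_t(y)\,Q^{\I[y\in\cE_t]}=1+(Q-1)\mu_t(\cE_t)\le e^{Q\mu_t(\cE_t)},$$
summing successively over $x_T,\dots,x_1$ gives
\begin{equation}
\sum_xP(x)\,Q^{X(x,\xi)}e^{-QF(x,\xi)}\le1.
\label{bet}
\end{equation}
Put $\beta=Q^{-8}$ and $\nu(\xi)=e^{-\beta T}(\beta2^{-N})^{|\xi|}$. Then $\sum_\xi\nu(\xi)=e^{-\beta T}(1+\beta)^T\le1$. By \eqref{bet},
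$$\Gamma(x)=\ln\sum_\xi\nu(\xi)\,Q^{X(x,\xi)}e^{-QF(x,\xi)}$$
is a test. We keep in this sum only the array that occurred in the game and obtain
$$X\ln Q\le\Gamma(x)+QF+\beta T+|\xi|\,(N\ln2+8\ln Q).$$
We divide by $\ln Q\ge1$ and use $N+8\le5N$ and \eqref{sketch-size}:
\begin{equation}
\E X\le\frac{\Gamma(x)}{\ln Q}+Q\,\E F+\frac T{Q^8}+\frac1{16}\,\E A .
\label{step3}
\end{equation}

Substitute \eqref{step2} and \eqref{step3} into \eqref{step1}. The terms with $\E F$ cancel, and the coefficient of $\E A$ is $\frac{3\kappa}8+\frac\kappa8=\frac\kappa2$.
\end{proof}

\subsection{Bound for the Cascade}

\begin{proof}[Proof of Theorem \ref{thm-main}]
For later use we allow any $\rho>0$, any number $J\ge1$ of layers and any core. We keep $\kappa_j$ and $Q_j$ from \eqref{tuning}, and allow any nondecreasing waiting times such that
\begin{equation}
W_j\le2\cdot2^{2j/3}D,\qquad |\{t:D_t\ge W_j\}|\le2^{-4j/3}T.
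\label{waiting}
\end{equation}
The waiting times \eqref{tuning} satisfy \eqref{waiting} by \eqref{delays} and Markov's inequality.

By induction on $j$, layer $j$ delivers the loss of step $t$ to its inner algorithm at the end of step $t+\max\{D_t,W_j-1\}$. Hence step $t$ is late in layer $j$ exactly when $D_t\ge W_j$.

Let $\Gamma_j$ be the test of layer $j$. The terms that Lemma \ref{lem-layer} adds in this layer are at most
$$C\,2^{-j/6}\,\frac{N\ln\frac1{p(s)}+\Lambda D\ln N}{\rho}+4\cdot2^{-j/3}\rho T+\omega_j\Gamma_j(x),\qquad\omega_j=\frac{2\kappa_j}{1+j/6}.$$
We have $\sum_j\omega_j\le C\kappa_J/J$. By convexity of the exponential function, the weighted mean $\Gamma=\sum_j\omega_j\Gamma_j/\sum_j\omega_j$ is again a test.

Since $\kappa_{j+1}/2=\kappa_j$, the inequalities of Lemma \ref{lem-layer} telescope. In the first layer $\kappa_1/2=\rho$ and $A\le T$. Denoting by $R_{\mathrm{core}}$ and $A_{\mathrm{core}}$ the quantities $R'$ and $A'$ of layer $J$, we obtain
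\begin{multline}
\E R_T(s)\le\E\big[R_{\mathrm{core}}-\kappa_JA_{\mathrm{core}}\big]\\
+C\bigg[\frac{N\ln\frac1{p(s)}+\Lambda D\ln N}{\rho}+\rho T+\frac{\kappa_J\,\Gamma(x)_+}{J}\bigg].
\label{general}
\end{multline}
For algorithm $\mathcal{C}$ we have $\kappa_J=1$ and $J=\log_2(1/\rho)$. Since $R_{\mathrm{core}}\le A_{\mathrm{core}}$, the bound \eqref{main} follows.
\end{proof}

\subsection{Minimax Rate}
\label{sec-rate}

\begin{proof}[Proof of Theorem \ref{thm-rate}]
Here constants may depend on $N$ and $\varepsilon$.

\vspace{1mm}
\noindent\textbf{Step 1. Upper bound}
\vspace{1mm}

Let $\rho$ be the least power of two not smaller than $\sqrt{(D+d)/T}$. Then $\ln(1/\rho)\ge c\ln T$. Put $\lambda=m\ln T+\ln4$, so that $2e^{-\lambda}<T^{-m}$. Corollary \ref{cor-orders} gives
$$V^*(m)\le C\big(\sqrt{T(D+d)}+m\big),$$
which is the required bound for $m\le Dd$.

Let $m>Dd$. We keep $\rho$ and take the least $J$ with $\kappa_J=2^J\rho\ge\sqrt{Dd/m}$. Since $m\le T$, we have $2^J\ge c\sqrt{\min\{D,d\}}$, so $J\ge c\ln T$. We set $W_j=D+1$ for all $j$, which satisfies \eqref{waiting}.

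As the core we use algorithm $\mathcal{G}$ of \cite{KVB}, that is, delayed exponential weights on the rows, with the uniform prior and learning rate $\kappa_J/D$. It receives its losses with delay $D$. By Lemma \ref{lem-hedge},
$$R_{\mathrm{core}}-\kappa_JA_{\mathrm{core}}\le Dd/\kappa_J.$$
We repeat the proof of Corollary \ref{cor-orders} with \eqref{general} in place of \eqref{main} and get
$$V^*(m)\le C\Big(\sqrt{T(D+d)}+\frac{Dd}{\kappa_J}+\kappa_Jm\Big)\le C\big(\sqrt{T(D+d)}+\sqrt{mDd}\big).$$

\vspace{1mm}
\noindent\textbf{Step 2. Lower bound}
\vspace{1mm}

We use the block argument of \cite{WO02}. Divide the columns into $k\le d$ groups of size at least $\lfloor T/k\rfloor$. The rows are the $2^k$ ways to assign expert $1$ or expert $2$ to each group. Suppose that, under some order, each group fills $h$ disjoint blocks of $a\le D$ consecutive steps.

For every block choose one of the experts $1,2$ by a fair coin. Throughout the block give loss $0$ to this expert and loss $1$ to all others. Outside the blocks all losses are $0$. A coin is not revealed before its block ends, so any algorithm has expected loss at least $kha/2$. By Khintchine's inequality, the best row has expected loss at most $kha/2-ka\sqrt{h/8}$. Thus
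$$V(\cS^\pi)\ge ka\sqrt{h/8}.$$

The choices $(k,a,h)=(1,D,\lfloor T/D\rfloor)$ and $(d,1,\lfloor T/d\rfloor)$ work for every order. They give $c\sqrt{TD}$ and $c\sqrt{Td}$, which suffices when $m<D$.

For $m\ge D$ take $a=D$, $k=\min\{d,\lfloor m/D\rfloor\}$ and $h=\lfloor m/(kD)\rfloor$. The blocks are obtained by prescribing the columns at the first $khD\le m$ steps. Any such prescription is met by a fraction at least $T^{-m}$ of the orders. Finally,
$$kD\sqrt h\ge\sqrt{kDm/2}\ge\tfrac12\min\big\{m,\sqrt{mDd}\big\}.$$
The largest of the three lower bounds is at least a third of their sum.
\end{proof}

\section{Comparison and Limits}
\label{sec-comparison}

Throughout this section all delays equal $D$.

\subsection{Comparison with Earlier Algorithms}

We call an algorithm \textbf{replicated} if its weights at step $t$ use only the losses of earlier steps congruent to $t$ modulo $D+1$. It may use the table in any way. This covers the scheme of \cite{WO02,JGS13} with any base algorithm.

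\begin{theorem}[Earlier algorithms pay the product]
\label{thm-old}
Let $d$ divide $T$ and let $T\ge4(D+1)$. There is a table with $N=4$ and $2^{d+1}$ rows such that, for at least $3/4$ of the orders, the worst-case regret is at least
$$\tfrac1{64}\min\big\{T,\sqrt{TDd}\big\}$$
for every replicated algorithm, and for algorithm $\mathcal{G}$ with the uniform prior on the rows and any learning rate.
\end{theorem}

For $D=d=\sqrt T$ this regret is linear, whereas Corollary \ref{cor-orders} gives $O(T^{3/4})$ for all but an exponentially small fraction of the orders.

\begin{proof}
Put $W=D+1$. Experts are pairs of bits. Divide the columns into $d$ equal groups. The row $(\sigma_0,\dots,\sigma_d)\in\{0,1\}^{d+1}$ recommends $(\sigma_0,\sigma_i)$ on group $i$.

\textbf{Algorithm $\mathcal{G}$ with learning rate $\eta\le\sqrt{d/(TW)}$.} Let the loss of an expert be its second bit. At the $j$-th visit to a group, the weight of second bit $1$ is at least $1/(1+e^{\eta(j-1)})$. This exceeds $1/4$ while $j\le1+1/\eta$. The best row has zero loss, so the regret is at least $\frac14\min\{T,d/\eta\}$.

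\textbf{Algorithm $\mathcal{G}$ with $\eta>\sqrt{d/(TW)}$.} Take $\lfloor T/(4W)\rfloor\ge T/(8W)$ periods, each made of four blocks of length $W$. In the first block of a period give loss $1$ to the experts with first bit $0$. In the third block give loss $1$ to the experts with first bit $1$. All other losses are $0$. In each period every row loses $W$, while $\mathcal{G}$ loses $W/2+W/(1+e^{-\eta W})$. The regret is at least
$$\frac T{16}\tanh\frac{\eta W}2\ge\frac T{48}\min\{1,\eta W\}.$$

\textbf{Replicated algorithms.} Let $n_t$ count the earlier steps with the same residue and the same group as step $t$. For a random order its mean is at most $T/(Wd)$. So for at least $3/4$ of the orders $\sum_tn_t\le4T^2/(Wd)$, and then at least $T/2$ steps have $n_t\le8T/(Wd)$. Fix such an order.

Draw a row $\sigma$ uniformly and put $\alpha=\frac1{16}\min\{1,\sqrt{Wd/T}\}$. At each step of group $i$, independently draw a bit that equals $\sigma_i$ with probability $\frac12+\alpha$. An expert has loss $1$ if its second bit differs from the drawn bit, and loss $0$ otherwise.

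Consider the distributions of the data available at step $t$ under $\sigma_i=0$ and under $\sigma_i=1$. Their Kullback--Leibler divergence is at most $16\alpha^2n_t$, which is at most $1/2$ at the steps selected above. By Pinsker's inequality, the expected weight of the wrong second bit is then at least $1/4$. Each such step adds at least $\alpha/2$ to the expected regret against $\sigma$, and the other steps add nonnegative amounts. The total is at least $\alpha T/4$.
\end{proof}

\subsection{Large Pools of Experts}

The factor $N$ in \eqref{tuned} comes from the $N$ bits of a sketch. One might expect it to be an artifact of the proof, since without delay the regret is $O(\sqrt{T\ln M})$ for every $N$. It cannot be removed entirely.

\begin{theorem}[Failure for large pools]
\label{thm-large}
For every integer $k\ge2$ and every $\delta>0$ there are $T$, $N$ and a table such that, for $D=k-1$,
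$$\sqrt{T\ln M}+\sqrt{DT\ln N}\le3T/\sqrt k,$$
and yet $V(\cS^\pi)\ge T/4$ for all orders except a fraction of at most $\delta$.
\end{theorem}

The construction borrows the parity trick of coded caching \cite{MN14}. A similar trick appears in the communication protocols of \cite{PRS97}.

\begin{proof}
Put $q=k^2$, choose an integer $r\ge4/\delta^2$, and let $H=rq\binom q{k-1}$ and $T=kH$. Split the time line into $H$ blocks of length $k$, and color the blocks with $q$ colors, equally often. Split the columns into $k$ groups of size $H$. In each group label the columns with the $(k-1)$-element sets of colors, using every label $rq$ times.

A row is specified by $H$ \textbf{data bits}, one per block, and by $r\binom qk\le H/k$ \textbf{check bits} for each group. The check bits of a group are indexed by the pairs $(S,i)$, where $S$ is a $k$-element set of colors and $1\le i\le r$. The entry of the row in a column is a bit string. It lists the check bits of the column's group and the data bits of the blocks whose colors belong to the column's label. These strings are the experts. Thus $\log_2M\le2H$ and $\log_2N\le2H/k$, which gives the first inequality.

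Fix an order. Every column acquires the color of its block. Sort the columns into classes by group, label and color, and call the first $r$ columns of each class \textbf{served}. For a random order the size of a class is hypergeometric with mean $r$ and variance at most $r$. There are $T/r$ classes, so on average at most $T/\sqrt r$ columns are not served. Hence at least $T/2$ columns are served, except for a fraction of at most $2/\sqrt r\le\delta$ of the orders.

Given the data bits, choose the check bit $(S,i)$ of a group as follows. For each color $a\in S$ take the $i$-th column of this group with label $S\setminus\{a\}$ and color $a$, if it exists. Add modulo $2$ the data bits of the blocks containing these columns.

For the resulting row, the entry in a served column determines the data bit of that column's block. If the color of the column belongs to its label, the bit is listed in the entry. Otherwise it is the only unlisted summand of a listed check bit. The corresponding decoding map $\varphi_t:\cN\to\{0,1\}$ depends on the order but not on the data bits.

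Now draw the data bits uniformly. At a served step $t$ give expert $n$ loss $1$ if $\varphi_t(n)$ differs from the data bit of the current block. All other losses are $0$. The row just described has zero loss. The current data bit is independent of all revealed losses, so any algorithm loses $1/2$ in expectation at each served step.
\end{proof}

\section{Conclusion}

We have shown that, for a pool of fixed size, delay multiplies the complexity of the comparators only to the extent that the advice can be compressed. Algorithm $\mathcal{C}$ achieves this for all losses (Theorem \ref{thm-main}), and with a suitable core its dependence on the amount of compression is optimal (Theorem \ref{thm-rate}). The gain appears when $\ln M$ is much larger than $N$. In particular, we do not improve the bound for competing with single experts, which is already optimal.

Two questions remain open. The first is the true dependence on the size of the pool, where Theorems \ref{thm-main} and \ref{thm-large} leave a wide gap. The second is whether the root mean square delay in \eqref{delays} can be replaced by the mean delay. We have not tried to optimize the constants.

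\appendix

\section{Math Tools}
\label{sec-tools}

The following three inequalities can be found in \cite{CBL06}. The \textbf{oscillation} of a function is the difference between its maximum and its minimum.

\vspace{1mm}
\noindent\textbf{Hoeffding's inequality.} If a random variable $Y$ has oscillation at most $r$, then $\ln\E e^{-\eta Y}\le-\eta\E Y+\eta^2r^2/8$.

\vspace{1mm}
\noindent\textbf{Pinsker's inequality.} Distributions $q,q'$ on a finite set satisfy $\|q-q'\|\le\sqrt{KL(q\|q')/2}$.

\vspace{1mm}
\noindent\textbf{Khintchine's inequality.} A sum $Y$ of $h$ independent uniform signs satisfies $\E|Y|\ge\sqrt{h/2}$.

\vspace{1mm}
The next lemma is the regret bound of \cite{KVB} for a constant delay, with a separate range for each step. The proof follows theirs.

\begin{lemma}
\label{lem-hedge}
Let $p$ be a positive prior on a finite set, and let $f_1,\dots,f_T$ be real functions on this set with oscillations at most $r_1,\dots,r_T$. For $\eta>0$ and an integer $W\ge1$ let $q_t\propto p\cdot\exp(-\eta\sum_{\tau\le t-W}f_\tau)$. Then, for every element $s$,
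$$\sum_{t=1}^T\big(\langle q_t,f_t\rangle-f_t(s)\big)\le\frac1\eta\ln\frac1{p(s)}+\frac{\eta(2W-1)}8\sum_{t=1}^Tr_t^2 .$$
\end{lemma}

\begin{proof}
Let $q^0_t$ be the weights for $W=1$. Hoeffding's inequality gives
$$\langle q_t^0,f_t\rangle\le-\frac1\eta\ln\langle q_t^0,e^{-\eta f_t}\rangle+\frac{\eta r_t^2}8.$$
The logarithmic terms add up to
$$-\frac1\eta\ln\big\langle p,e^{-\eta\sum_tf_t}\big\rangle\le\sum_tf_t(s)+\frac1\eta\ln\frac1{p(s)},$$
which proves the case $W=1$.

In general $q_t^0\propto q_te^{-\eta h_t}$, where $h_t=\sum_{t-W<\tau<t}f_\tau$ has oscillation at most $a_t=\sum_{t-W<\tau<t}r_\tau$. By Hoeffding's inequality,
$$KL(q_t\|q_t^0)=\eta\langle q_t,h_t\rangle+\ln\langle q_t,e^{-\eta h_t}\rangle\le\eta^2a_t^2/8.$$
Pinsker's inequality then gives $\langle q_t-q_t^0,f_t\rangle\le\eta r_ta_t/4$. Finally, $r_tr_\tau\le(r_t^2+r_\tau^2)/2$ implies $\sum_tr_ta_t\le(W-1)\sum_tr_t^2$.
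\end{proof}

\end{document}
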